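\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Kr}{\mathcal K_r}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{How Many Spare Columns Make a Low-Rank Metric Update Globally Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Does local optimization need a large eigengap to find the best rank-$r$ metric update? For a LogDet objective with convex supervision, Hu proved that a second-order stationary factor is globally optimal when the eigengap at the rank cutoff exceeds $Ls$, where $L$ bounds the curvature of supervision and $s$ is the smallest retained eigenvalue. We show that any positive gap at a certified optimum suffices once the factor has spare columns. We extend the objective to factors of width $n\ge r$ without changing it at rank $r$. Under an explicit condition on the spectrum at the optimum, every second-order stationary point has rank at most $r$ and represents the global minimizer. When the stronger modes are well separated, the required gap falls from $Ls$ to $Ls/(n-r+1)$. A spectral iteration of the same width converges linearly from every start. The trade between gap and width is optimal in the worst case: below our threshold, a single least-squares problem creates a suboptimal local minimum for every spectral extension that preserves the unsupervised optimal values.
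\end{abstract}

\section{Introduction}
A metric $I+W$ with a positive semidefinite (PSD) update of rank at most $r$ is commonly fitted by writing $W=UU^\top$ with $r$ columns. For a LogDet objective with convex supervision, \citet[Theorem~2]{hu} showed that a full-rank second-order stationary point is globally optimal if
\begin{equation}
 k_{r+1}-k_r>Ls. \label{eq:hu}
\end{equation}
Here $k_1\le\cdots\le k_d$ are the eigenvalues of the gradient of the linear and supervised terms, $L$ is a Lipschitz constant for that gradient, and $s$ is the smallest positive eigenvalue of $W$. The proof shows that a computable bound on suboptimality vanishes. The theorem concerns only the point being tested, and it does not apply to small gaps. Such gaps are common. Among 166 full-rank outputs in Hu's experiments, the bound vanished numerically on 160, while \eqref{eq:hu} held on 84.

An instance of Hu's counterexample shows both the obstacle and a way around it. Let $r=1$ and $C=\diag(1/4,1/2)$, and minimize $\ip CW-\log\det(I+W)+W_{12}^2$. The optimum is $\diag(3,0)$, but $\diag(0,1)$ is a strict local minimum because supervision penalizes the rotation between them. Simply adding a column leads to $\diag(3,1)$, which exceeds the budget. Now add the column and also replace $\log\det(I+W)$ by $\log(1+\tr W)$. No rank-one value changes. The gradient becomes $\diag(-1/4,0)$ at the wrong point and $\diag(0,1/4)$ at the right one. Mass can pass to the better direction without a rotation, and the spare column is empty at the end.

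In higher dimension the spare columns can themselves fill with wrong directions, so the question is how many are needed. We first prove a version of Hu's theorem at every width $n\ge r$, with the original as the case $n=r$. Our main result then uses the spectrum at the optimum alone to exclude all other second-order points. It applies to every positive gap, and a sufficient width does not depend on the dimension. Finally, we show that no other spectral treatment of the spare columns improves the constant.

\section{Related Work}

\paragraph{Optimality at an active rank constraint.}
The model, the objective-gap bound and the rotation of the weakest mode are taken from \citet{hu}. For objectives with restricted curvature between $\alpha$ and $\beta$, \citet{ha} prove that the rank-$r$ minimizer $X$ is the only second-order point if $\|\nabla f(X)\|_2<(2\alpha-\beta)\sigma_r(X)$. With a quadratic spectral term and no spare columns, our condition is the PSD form of theirs. \citet{olsson} obtain uniqueness for a nonconvex relaxation from a singular-value gap that is large relative to a restricted isometry constant. All three results need the gap to dominate the curvature, and this is the requirement we remove. The reduction of a matrix inequality to permutations, used in Lemma~\ref{lem:key}, appears in \citet{olsson} and \citet{ouyang}.

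\paragraph{Wider factors.}
Rank deficiency certifies a second-order point of a factored convex problem \citep{journee}. Sharp widths in terms of a condition number are given by \citet{zhang}, \citet{ouyang} and \citet{mcraezhang}, and by \citet{tzhang} for projected gradient. \citet{mcrae} combines extra width with a dual certificate in phase retrieval. The exact optimality statements in these papers require the convex problem to have a low-rank solution. Our unrestricted problem may have a solution of full rank. The methods of \citet{liu} and \citet{axiotis} compete with the best rank-$r$ value using a rank linear in the condition number, but their output has that larger rank. Ours respects the budget.

\paragraph{Convex envelopes of the budget.}
The extension we use is a convex envelope, and its construction is not new. The same averaging of small eigenvalues occurs in \citet{argyriou} and, for the logarithm, in \citet{nikolov}. Related envelopes are studied by \citet{grussler} and \citet{bertsimas}, and our weights resemble the fractional occupations of \citet{cances}. An eigengap is known to make such relaxations exact \citep{grussler,garber}. \citet{ornhag} optimize quadratic envelopes of rank penalties through factors. Our contribution is the width at which the factored envelope has no other second-order point, together with the matching lower bound.

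\section{An Objective That Keeps the Rank Budget}
Let $\Kn$ be the set of $d\times d$ PSD matrices of rank at most $n$. Throughout, $1\le r<d$ and $r\le n\le d$. The problem is
\begin{equation}
 J_r^\star=\inf_{W\in\Kr}J(W),\qquad J(W)=\ip CW-\log\det(I+W)+h(W),
 \label{eq:model}
\end{equation}
with $C\succ0$. The supervision $h$ is convex and twice continuously differentiable near the PSD cone, and $\nabla h$ is $L$-Lipschitz on the cone in Frobenius norm. Put $\phi(x)=-\log(1+x)$ and $\psi(x)=-\phi'(x)=1/(1+x)$.

We recall the bound of \citet[Proposition~1]{hu}. Set $K_W=C+\nabla h(W)$ and
\[
 q_K(V)=\ip KV+\tr\phi(V),\qquad s_r(K)=\inf_{\Kr}q_K,\qquad
 \Delta_r(W)=q_{K_W}(W)-s_r(K_W).
\]
Convexity of $h$ gives $J(W)-J_r^\star\le\Delta_r(W)$ on $\Kr$. For $k>0$, the function $b(k)=\min_{x\ge0}\{kx+\phi(x)\}$ is nondecreasing, and its minimizer is $w(k)=[1/k-1]_+$. If $K\succ0$ has eigenvalues $k_1\le\cdots\le k_d$, then $s_r(K)=\sum_{i\le r}b(k_i)$. This value is attained by placing mass $w(k_i)$ on the $i$th eigenvector for $i\le r$, and the minimizer is unique when $k_r<k_{r+1}$. If $K$ is not positive definite, $s_r(K)=-\infty$.

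We now extend the LogDet term beyond rank $r$. Let $W=\sum_ix_iv_iv_i^\top$ with $x_1\ge\cdots\ge x_d\ge0$, and define
\[
 \tau=\min_{0\le m<r}\frac1{r-m}\sum_{i>m}x_i,\qquad y_i=\max\{x_i,\tau\},\qquad \sigma(W)=x_n .
\]
Let $\theta_i=x_i/y_i$ if $\tau>0$, and $\theta_i=\mathbf 1_{\{i\le r\}}$ if $\tau=0$. Then
\begin{equation}
 x_i=\theta_iy_i,\qquad 0\le\theta_i\le1,\qquad \sum_i\theta_i=r,\qquad
 y_i=\tau\ \text{ if }\theta_i<1\text{ or }i\ge r.
 \label{eq:weights}
\end{equation}
For $\tau=0$ this follows from $x_r=0$. For $\tau>0$, observe that
$\sum_i\min\{x_i,\tau\}=\min_{0\le m\le d}(m\tau+\sum_{i>m}x_i)=r\tau$.
The minimum is attained at some $m<r$, which forces $x_i\le\tau$ for $i>m$. The same identity gives $\sigma(W)\le r\tau/n$. One can read $\theta_i$ as the share of the rank budget used by direction $i$. Define
\[
 \Omega(W)=\sum_i\theta_i\phi(y_i),\qquad D(W)=\sum_i\psi(y_i)v_iv_i^\top .
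\]
For $r=1$ this gives $\Omega(W)=-\log(1+\tr W)$.

\begin{proposition}[The envelope]\label{prop:env}
On $\Kr$ we have $\Omega(W)=-\log\det(I+W)$. For every $W\succeq0$,
\begin{equation}
 \Omega(W)=\max_{K\succ0}\{s_r(K)-\ip KW\},\label{eq:dual}
\end{equation}
and $K=D(W)$ attains the maximum. On bounded subsets of the PSD cone, $D$ is Lipschitz and
$\Omega(V)=\Omega(W)-\ip{D(W)}{V-W}+O(\|V-W\|_F^2)$.
\end{proposition}

Appendix~\ref{app:env} contains the proof. The objective at width $n$ is
\[
 F_n(U)=\ip CW+\Omega(W)+h(W),\qquad W=UU^\top,\quad U\in\mathbb R^{d\times n}.
\]
It equals $J(W)$ whenever $\rank U\le r$, and it has no tuning parameter. Evaluating $\Omega$ requires only the spectrum of $U^\top U$. The gradient of $F_n$ is $2(K_W-D(W))U$, which is locally Lipschitz.

Since a Hessian need not exist, we call $U$ \emph{second-order stationary} if $\nabla F_n(U)=0$ and
\[
 \limsup_{t\to0}t^{-2}[F_n(U+tT)-F_n(U)]\ge0\quad\text{for every }T.
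\]
Every local minimizer qualifies. At $n=r$ both the objective and this notion are the ones used by Hu.

\section{When Is Every Second-Order Point Optimal?}
Call a pair $(W,K)$ \emph{$\ell$-stable} if $W\in\Kn$ and the symmetric matrix $G=K-D(W)$ satisfies
\[
 GW=0,\qquad G\succeq-\ell\,\sigma(W)I .
\]

\begin{theorem}[An exchange at width $n$]\label{thm:local}
Let $U$ be second-order stationary for $F_n$ and let $W=UU^\top$. Then $(W,K_W)$ is $L$-stable. If $\rank W\le\min\{r,n-1\}$, or if
\begin{equation}
 k_{r+1}(K_W)-k_r(K_W)>L\,\sigma(W),\label{eq:local}
\end{equation}
then $W\in\Kr$, $K_W\succ0$ and $\Delta_r(W)=0$. In particular, $W$ solves \eqref{eq:model}.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma(W)$ and $G=K_W-D(W)$. Stationarity gives $GW=0$. If $\sigma=0$, choose a unit vector $z$ with $Uz=0$. The factor $U+tvz^\top$ represents $W+t^2vv^\top$, so $v^\top Gv\ge0$ for all $v$.

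If $\sigma>0$, take unit vectors with $Wu=\sigma u$ and $Wv=0$. By \eqref{eq:weights}, $D(W)$ acts as $\psi(\tau)I$ on their span. Rotating this plane through the angle $t$ gives a factor $U_t=U+tT+O(t^2)$. Its product $W_t$ has the same spectrum as $W$, and
\[
 \ip{K_W}{W_t-W}=\sigma\sin^2t\;v^\top Gv,\qquad \|W_t-W\|_F^2=2\sigma^2\sin^2t.
\]
Therefore $F_n(U_t)-F_n(U)\le\sigma\sin^2t\,(v^\top Gv+L\sigma)$. The gradient is locally Lipschitz and vanishes at $U$, so $F_n(U_t)-F_n(U+tT)=O(|t|^3)$. Hence $v^\top Gv\ge-L\sigma$. Since $G$ vanishes on the range of $W$, the pair is $L$-stable.

On the range of $W$, the eigenvalues of $K_W$ are $\psi(y_i)\le\psi(\tau)$, with strict inequality at most $r-1$ times. On the kernel they are at least $\psi(\tau)-L\sigma$. Thus $k_r\ge\psi(\tau)-L\sigma$, and \eqref{eq:local} implies $k_{r+1}>\psi(\tau)$. It follows that $\rank W\le r$, and that $G\succeq0$ if the rank equals $r$. In all other cases covered by the theorem, $\sigma=0$ and again $G\succeq0$. Then $K_W=G+D(W)\succ0$. For $V\in\Kr$, Proposition~\ref{prop:env} gives
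\[
 q_{K_W}(V)\ge q_{D(W)}(V)\ge s_r(D(W))=q_{D(W)}(W)=q_{K_W}(W).\qedhere
\]
\end{proof}

For $n=r$ and a full-rank factor, \eqref{eq:local} is \eqref{eq:hu}. The test still concerns one point at a time. To control all second-order points, we assume that Hu's bound vanishes somewhere with a positive gap of any size:
\begin{equation}
 W_*\in\Kr,\qquad\Delta_r(W_*)=0,\qquad k_r<k_{r+1}.\label{eq:cert}
\end{equation}
From now on $k_1\le\cdots\le k_d$ denote the eigenvalues of $K_*=K_{W_*}$, and $k_{d+1}=+\infty$. For $i\le r$, let $w_i=w(k_i)$ be the mass of $W_*$ on the $i$th eigenvector and let $g_i=k_{r+1}-k_i$. Write $\bar k_B$ for the mean of $k_i$ over $i\in B$.

\begin{theorem}[Any positive gap suffices]\label{thm:main}
Assume \eqref{eq:cert} and suppose that
\begin{equation}
 \sum_{j=r+2}^{n+1}(k_j-\bar k_B)>\sum_{i\in A}(Lw_i-g_i)
 \qquad\text{whenever }\emptyset\ne A\subseteq B\subseteq\{1,\dots,r\}.
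 \label{eq:main}
\end{equation}
Then $U$ is second-order stationary for $F_n$ if and only if $UU^\top=W_*$. Each of the following implies \eqref{eq:main}:
\begin{enumerate}
\item[(a)] $n>\kappa r$, where $\kappa=\max_{i\le r}Lw_i/g_i$;
\item[(b)] $\sum_{j=r+2}^{n+1}(k_j-k_r)>\sum_{i\le r}[Lw_i-g_i]_+$;
\item[(c)] $g_i>Lw_i$ for all $i<r$, and $\sum_{j=r+1}^{n+1}(k_j-k_r)>Ls$ with $s=w_r$.
\end{enumerate}
\end{theorem}

Every spare column adds one positive term to the left side of \eqref{eq:main}. In particular, the last inequality in (c) holds as soon as
\begin{equation}
 k_{r+1}-k_r>\frac{Ls}{n-r+1}.\label{eq:divide}
\end{equation}
If the omitted eigenvalues are spread out, (b) can hold at a fixed width while the cutoff gap tends to zero.

The proof compares an arbitrary stable pair with $(W_*,K_*)$.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:cert}, and assume \eqref{eq:main} with $\ell\ge0$ in place of $L$. Choose $0<\delta\le g_r$ so that each of these inequalities holds with slack at least $n\delta$. For $R>0$ put
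\[
 c=\min\Big\{\frac1{2(1+R)^2},\ \frac\delta{3R}\Big\}.
\]
If $(W,K)$ is $\ell$-stable and $\tr W,\tr W_*\le R$, then
$\ip{K_*-K}{W-W_*}\ge c\|W-W_*\|_F^2$.
\end{lemma}

\begin{proof}
\emph{Reduction to a common basis.}
Let $x_i,y_i,\theta_i,\tau,\sigma$ and $v_i$ belong to $W$, and let $Q$ project onto $\ker W$. Stability gives $GW=0$ and $G\succeq-\ell\sigma Q$. It is therefore enough to show that
\[
 M:=\ip{K_*-D(W)}{W-W_*}-c\|W-W_*\|_F^2-\ell\sigma\ip Q{W_*}\ge0.
\]
Let $e_j$ be the common eigenvectors of $K_*$ and $W_*$, and set $w_j=0$ for $j>r$. Then
\[
 M=\sum_{i,j}(v_i^\top e_j)^2\Big[(k_j-\psi(y_i))(x_i-w_j)-c(x_i-w_j)^2-\ell\sigma\mathbf 1_{\{x_i=0\}}w_j\Big].
\]
The coefficients $(v_i^\top e_j)^2$ form a doubly stochastic matrix. By Birkhoff's theorem it suffices to treat permutation matrices. Relabel the triples $(x_i,y_i,\theta_i)$ so that the permutation is the identity. They need no longer be sorted. With $A=\{i\le r:x_i=0\}$, we have
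\[
 M=\sum_ia_i-\ell\sigma\sum_{i\in A}w_i,\qquad
 a_i=(k_i-\psi(y_i))(x_i-w_i)-c(x_i-w_i)^2.
\]

\emph{The cost of moving budget.}
Put $z_i=1-\theta_i$. Since $x_i-w_i=\theta_i(y_i-w_i)+z_i(-w_i)$, convexity of the square gives
\begin{equation}
 a_i\ge\theta_i\big[(k_i-\psi(y_i))(y_i-w_i)-c(y_i-w_i)^2\big]
 +z_i\big[(\psi(y_i)-k_i)w_i-cw_i^2\big].\label{eq:split}
\end{equation}
All $y_i$ lie in $[\tau,R]$. Let $y$ minimize $\chi(x)=(k_{r+1}-\psi(x))x-cx^2$ on this interval. By \eqref{eq:weights}, $\sum_{i>r}\theta_i=\sum_{i\le r}z_i$. Summing \eqref{eq:split} over $i>r$ therefore yields
\begin{equation}
 \sum_{i>r}a_i\ge\chi(y)\sum_{i\le r}z_i+\sum_{i>r}(k_i-k_{r+1})x_i.\label{eq:omitted}
\end{equation}
For $i\le r$, either $k_i=\psi(w_i)$, or $w_i=0$ and $k_i\ge\psi(0)$. As $\phi''\ge2c$ on $[0,R]$, both cases give
\begin{equation}
 (k_i-\psi(x))(x-w_i)\ge2c(x-w_i)^2\qquad(0\le x\le R).\label{eq:mono}
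\end{equation}
So the first bracket in \eqref{eq:split} is nonnegative. If $z_i>0$, then $y_i=\tau\le y$ and $\psi(y_i)\ge\psi(y)$. Consequently
\[
 a_i+z_i\chi(y)\ge z_i\big[(k_i-\psi(y))(y-w_i)+g_iy-c(w_i^2+y^2)\big]\ge z_i(g_i-\delta)y.
\]
The last step uses \eqref{eq:mono} and $w_i^2+y^2\le2(y-w_i)^2+3Ry$. Together with \eqref{eq:omitted}, this shows
\begin{equation}
 M\ge y\sum_{i\le r}z_i(g_i-\delta)+\sum_{i>r}(k_i-k_{r+1})x_i-\ell\sigma\sum_{i\in A}w_i.\label{eq:reduced}
\end{equation}

\emph{Counting the occupied directions.}
If $\sigma=0$ or $A$ is empty, the right side of \eqref{eq:reduced} is nonnegative. Otherwise put $\varepsilon=\sigma/\tau\in(0,1]$. Exactly $n$ masses are positive. Each of them has $x_i\ge\sigma$ and $\theta_i\ge\varepsilon$, and exactly $n-r+|A|$ of them have index above $r$. Hence
\begin{equation}
 \sum_{i\le r}z_i\ge\varepsilon(n-r+|A|),\qquad
 \sum_{i>r}(k_i-k_{r+1})x_i\ge\sigma\sum_{j=r+2}^{n+1}(k_j-k_{r+1}).\label{eq:count}
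\end{equation}
For $i\le r$ let $u_i=z_i-\varepsilon\mathbf 1_{\{i\in A\}}$. Then $\sum_iu_i\ge\varepsilon(n-r)$. Moreover $u$ lies in the box defined by $u_i=1-\varepsilon$ on $A$ and $0\le u_i\le1-\varepsilon$ elsewhere.

Choose $B$ with $A\subseteq B\subseteq\{1,\dots,r\}$ to minimize the mean gap $\gamma=k_{r+1}-\bar k_B$. Note that $\gamma\ge g_r\ge\delta$. Each vertex of the box is $1-\varepsilon$ times the indicator of a superset of $A$. The linear function $\sum_iu_i(g_i-\gamma)$ is thus nonnegative at the vertices, and hence on the box. It follows that
\[
 \sum_{i\le r}z_i(g_i-\delta)\ge\varepsilon\Big[(n-r)(\gamma-\delta)+\sum_{i\in A}(g_i-\delta)\Big]\ge0.
\]
Insert this and \eqref{eq:count} into \eqref{eq:reduced}, and use $y\varepsilon\ge\sigma$. We obtain
\[
 M\ge\sigma\Big[\sum_{j=r+2}^{n+1}(k_j-\bar k_B)-\sum_{i\in A}(\ell w_i-g_i)-n\delta\Big]\ge0.\qedhere
\]
\end{proof}

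\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a second-order point, $(W,K_W)$ is $L$-stable by Theorem~\ref{thm:local}. Convexity of $h$ gives $\ip{K_*-K_W}{W-W_*}\le0$, so Lemma~\ref{lem:key} forces $W=W_*$. Conversely, convexity of $h$ and \eqref{eq:dual} give, for every $U$,
\[
 F_n(U)\ge s_r(K_*)+h(W_*)-\ip{\nabla h(W_*)}{W_*}=J(W_*).
\]
Every factor of $W_*$ is therefore a global minimizer of $F_n$.

It remains to check (a)--(c). The left side of \eqref{eq:main} is at least $(n-r)\gamma\ge0$, where $\gamma$ is the mean of $g_i$ over $B$. In (a), the right side is negative if $\kappa<1$. Otherwise it is at most $(\kappa-1)\sum_{i\in B}g_i\le(\kappa-1)r\gamma<(n-r)\gamma$. Condition (b) suffices because $\bar k_B\le k_r$. In (c), the right side is negative if $r\notin A$. If $r\in A$, it is at most $Ls-g_r<\sum_{j=r+2}^{n+1}(k_j-k_r)$.
\end{proof}

\paragraph{A condition that can be checked before training.}
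Suppose $\|\nabla h\|_2\le\xi$ on the PSD cone, and let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $C$, with $\lambda_r>\xi$. Without assuming \eqref{eq:cert}, every second-order point of $F_n$ solves \eqref{eq:model} if
\[
 \lambda_{r+1}-\lambda_r>2\xi+\frac rn\,L\,w(\lambda_r-\xi).
\]
Indeed, when $\sigma(W)>0$, at least $r$ eigenvalues of $K_W$ are at most $\psi(\tau)$. Weyl's inequality gives $\psi(\tau)\ge\lambda_r-\xi$, so $\sigma(W)\le(r/n)\,w(\lambda_r-\xi)$. It also bounds the cutoff gap of $K_W$ below by $\lambda_{r+1}-\lambda_r-2\xi$, and Theorem~\ref{thm:local} applies. Hu's uniform condition is the case $n=r$.

\paragraph{An iteration of width $n$.}
For $\ell>0$, consider
\begin{equation}
 W_{j+1}\in\operatorname*{arg\,min}_{V\in\Kn}\Big\{\ip{K_{W_j}}V+\Omega(V)+\frac\ell2\|V-W_j\|_F^2\Big\}.\label{eq:iter}
\end{equation}
By the trace inequality, one step needs the $n$ lowest eigenpairs of $K_{W_j}-\ell W_j$ and a convex minimization over $n$ nonnegative masses.

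\begin{theorem}[Linear convergence for every positive gap]\label{thm:iter}
Assume \eqref{eq:cert}. Let $\ell\ge L/2$ be positive, and assume \eqref{eq:main} with $\ell$ in place of $L$. For every $W_0\in\Kn$,
\[
 \|W_j-W_*\|_F^2\le(1+2c/\ell)^{-j}\|W_0-W_*\|_F^2,
\]
where $c$ is the constant of Lemma~\ref{lem:key} for any positive $R\ge\tr W_*+\sqrt{n+r}\,\|W_0-W_*\|_F$. With $\ell=L/2$, every width $n\ge r$ with $n>\kappa r/2$ suffices.
\end{theorem}

Appendix~\ref{app:iter} gives the proof. It also shows that the uniform separation and contraction assumptions of \citet[Theorem~3]{hu}, made for an undamped iteration, imply $\kappa<1$. Theorem~\ref{thm:iter} covers $\kappa<2$ without spare columns, and every finite $\kappa$ with them.

\paragraph{Beyond the logarithm.}
The results so far hold for any twice continuously differentiable $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi''>0$. Take $\psi=-\phi'$ and let $w(k)$ be the scalar minimizer. Replace positive definiteness of $K$ by $k_1(K)>\inf\psi$, and require this of $K_*$. In Lemma~\ref{lem:key}, replace $(1+R)^{-2}$ by $\min_{[0,R]}\phi''$. The proofs are otherwise unchanged.

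\section{What Another Extension Could Achieve}
One might hope to save columns by penalizing the extra eigenvalues differently. Call $\Phi:\Kn\to\mathbb R$ a \emph{faithful extension} if it is continuous, depends only on the spectrum, equals $-\log\det(I+V)$ on $\Kr$, and satisfies
\[
 \min_{V\in\Kn}\{\ip KV+\Phi(V)\}=s_r(K)\qquad\text{for all }K\succ0.
\]
The last requirement says that unsupervised problems keep their optimal values. By \eqref{eq:dual}, it amounts to $\Phi\ge\Omega$. Such a $\Phi$ may be nonconvex, nonsmooth and tuned to the problem.

\begin{theorem}[The width is optimal]\label{thm:lower}
Let $1\le m\le r\le n$ and $\kappa>1$ satisfy $n-r<m(\kappa-1)$. There is a problem \eqref{eq:model} in dimension $n+m$, with convex quadratic $h\ge0$, that has the following properties.
\begin{enumerate}
\item[(i)] It satisfies \eqref{eq:cert} with $\max_iLw_i/g_i=Lw_r/g_r=\kappa$, and \eqref{eq:main} reduces for it to the inequality $n-r>m(\kappa-1)$.
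\item[(ii)] For every faithful extension $\Phi$, the function $J_\Phi(V)=\ip CV+\Phi(V)+h(V)$ has a local minimizer on $\Kn$ with value greater than $J_r^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Split $\mathbb R^{n+m}$ into orthogonal subspaces $E_0,E_1,E_2$ of dimensions $r-m$, $m$ and $n-r+m$, with projectors $P_0,P_1,P_2$. Put $a=m/(n-r+m)$. The hypothesis says that $a>1/\kappa$. For small $g>0$ let $L=\kappa g$ and $w_0=w(\frac12-L)$, and define
\begin{gather*}
 C=\tfrac12I-LP_0+gP_2,\qquad W_*=w_0P_0+P_1,\qquad Y=aP_2-P_1,\\
 h(V)=\frac L2\min_{\lambda\in\mathbb R}\|V-W_*-\lambda Y\|_F^2 .
\end{gather*}
The gradient of $h$ is $L$-Lipschitz and vanishes at $W_*$. Thus $K_*=C$ and \eqref{eq:cert} holds. On $E_1$ we have $Lw_i-g_i=(\kappa-1)g$. On $E_0$ we have $Lw_i-g_i=L(w_0-1)-g$, which is negative for small $g$. The binding case of \eqref{eq:main} takes both $A$ and $B$ to be the indices of $E_1$. This proves (i).

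For (ii), all $O(\cdot)$ terms refer to $g\to0$, and their constants do not depend on $\Phi$. The subspace $E=E_0\oplus E_2$ has dimension $n$. Let $V$ minimize $J_\Phi$ among PSD matrices with range in $E$. It exists for $L\le1/8$, because every $V'\in\Kn$ satisfies
\[
 J_\Phi(V')\ge(\tfrac12-L)\tr V'+\Omega(V')\ge\tfrac18\tr V'+r\,b(\tfrac14).
\]
Comparison with a rank-$r$ projector in $E$ gives $J_\Phi(V)\le r\,b(\frac12)+O(g)$. Hence $\tr V=O(1)$, and the quantities \eqref{eq:weights} of $V$ satisfy
\[
 \sum_i\theta_i\big[\tfrac12y_i+\phi(y_i)-b(\tfrac12)\big]=O(g).
\]
The bracket has its minimum $0$ at $y_i=1$ and is strongly convex on bounded intervals. So $\sum_i\theta_i(y_i-1)^2=O(g)$, and $V$ is within $O(\sqrt g)$ of $\Theta=\sum_i\theta_iv_iv_i^\top$. Since $0\preceq\Theta\preceq I$ and $\tr\Theta=r$,
\[
 \ip{P_2}V=\ip{I-P_0}V\ge m-O(\sqrt g).
\]
Let $\lambda(V')=\ip{V'-W_*}Y/\|Y\|_F^2$ be the minimizing parameter in $h(V')$. For small $g$,
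\begin{equation}
 \lambda(V)=\frac{a\ip{P_2}V+m}{m(1+a)}\ge1-O(\sqrt g)>\lambda_0:=\frac{1+1/\kappa}{1+a}.\label{eq:half}
\end{equation}

We claim that $V$ minimizes $J_\Phi$ over all $V'\in\Kn$ with $\lambda(V')>\lambda_0$. Expanding the square gives
\[
 J_\Phi(V')=\Phi(V')+\frac L2\|V'\|_F^2+\min_\lambda\Big\{\ip{Z_\lambda}{V'}+\frac L2\|W_*+\lambda Y\|_F^2\Big\},
 \qquad Z_\lambda=C-L(W_*+\lambda Y).
\]
The eigenvalues of $(Z_\lambda-\frac12I)/L$ on $E_0,E_1,E_2$ are $-1-w_0$, $\lambda-1$ and $1/\kappa-a\lambda$. For $\lambda>\lambda_0$ the one on $E_1$ is the largest, so $E$ carries the $n$ lowest. Take $\lambda=\lambda(V')$. The trace inequality provides $V''$ with range in $E$, the same spectrum as $V'$, and $\ip{Z_\lambda}{V''}\le\ip{Z_\lambda}{V'}$. The first two terms of $J_\Phi$ depend only on the spectrum. Thus $J_\Phi(V')\ge J_\Phi(V'')\ge J_\Phi(V)$, which proves the claim. By \eqref{eq:half}, $V$ is a local minimizer on $\Kn$.

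Finally, $P_1V=0$, so
$J_\Phi(V)\ge\ip{C+gP_1}V+\Omega(V)\ge s_r(C+gP_1)>s_r(C)=J_r^\star$.
\end{proof}

Every width-$n$ factor of this $V$ is a suboptimal local minimizer of the factored objective. Taking $m=r$ shows that $n>\kappa r$ cannot be replaced by $n>\eta\kappa r$ for any $\eta<1$. Taking $m=1$ shows that the right side of \eqref{eq:divide} cannot be multiplied by any constant below one. Both conclusions hold for every $r$ and $n$. At $n=r=1$ the threshold is the one in Hu's example.

\paragraph{Strong supervision.}
The exact constant was obtained with small $L$, but the order of the width does not depend on that choice. Take $m=r$, any $L,g>0$ and $\kappa=L/g$, and use $a=2/\kappa$ in the construction. Every PSD matrix with range in $E$ then has $\lambda\ge r/(r+na^2)$. This exceeds $\lambda_0$ when $n<r\kappa^2/(4\kappa+4)$, and the rest of the proof applies unchanged.

\section{Discussion}
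The quantity $Ls$ in \eqref{eq:hu} measures the cost of rotating one column. When a unit of rank budget may be shared among several columns, the lightest column carries less mass and is cheaper to rotate. A small eigengap therefore calls for a wider factor during the search, while the returned metric still has rank at most $r$.

Two limitations remain. First, the optimum must be certifiable. If $\Delta_r$ is positive throughout $\Kr$, Theorem~\ref{thm:local} shows that for $n>r$ every second-order point exceeds the budget. Second, Theorem~\ref{thm:lower} is a worst-case statement and leaves the case of equality open. We have not run experiments, and particular triplet losses may need fewer columns than \eqref{eq:main} requires.

\begin{thebibliography}{99}\small
\bibitem[Argyriou et~al.(2012)]{argyriou} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NeurIPS}, 2012.
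\bibitem[Axiotis and Sviridenko(2022)]{axiotis} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
\bibitem[Bertsimas et~al.(2023)]{bertsimas} D.~Bertsimas, R.~Cory-Wright and J.~Pauphilet. A new perspective on low-rank optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Canc\`es and Le~Bris(2000)]{cances} E.~Canc\`es and C.~Le~Bris. Can we outperform the DIIS approach for electronic structure calculations? \emph{International Journal of Quantum Chemistry}, 2000.
\bibitem[Garber and Fisher(2022)]{garber} D.~Garber and R.~Fisher. Local linear convergence of gradient methods for subspace optimization via strict complementarity. arXiv:2202.04020, 2022.
\bibitem[Grussler et~al.(2018)]{grussler} C.~Grussler, A.~Rantzer and P.~Giselsson. Low-rank optimization with convex constraints. \emph{IEEE Transactions on Automatic Control}, 2018.
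\bibitem[Ha et~al.(2020)]{ha} W.~Ha, H.~Liu and R.~F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM Journal on Optimization}, 2020. arXiv:1812.00404.
\bibitem[Hu(2026)]{hu} E.~Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.
\bibitem[Journ\'ee et~al.(2010)]{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM Journal on Optimization}, 2010.
\bibitem[Liu and Barber(2020)]{liu} H.~Liu and R.~F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Information and Inference}, 2020.
\bibitem[McRae(2025)]{mcrae} A.~D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. Preprint, 2025.
\bibitem[McRae and Zhang(2026)]{mcraezhang} A.~D. McRae and R.~Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
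\bibitem[Nikolov(2015)]{nikolov} A.~Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
\bibitem[Olsson et~al.(2017)]{olsson} C.~Olsson, M.~Carlsson and E.~Bylow. A non-convex relaxation for fixed-rank approximation. arXiv:1706.05855, 2017.
\bibitem[Ouyang et~al.(2025)]{ouyang} W.~Ouyang, T.~K. Pong and M.-C. Yue. Burer--Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349, 2025.
\bibitem[Valtonen \"Ornhag et~al.(2021)]{ornhag} M.~Valtonen \"Ornhag, J.~P. Iglesias and C.~Olsson. Bilinear parameterization for non-separable singular value penalties. \emph{CVPR}, 2021.
\bibitem[R.~Y. Zhang(2022)]{zhang} R.~Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
\bibitem[T.~Zhang(2024)]{tzhang} T.~Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, 2024 (revised version).
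\end{thebibliography}

\appendix
\section{Remaining proofs and comparisons}

\subsection{The envelope}\label{app:env}
If $\rank W=r$, then $\tau=x_r$. If $\rank W<r$, then $\tau=0$. In both cases $\theta_i=\mathbf 1_{\{i\le r\}}$ and $y_i=x_i$ for $i\le r$, so $\Omega(W)=\tr\phi(W)$.

Now let $W\succeq0$, and let $K\succ0$ be arbitrary, with increasingly ordered eigenpairs $(k_j,e_j)$. Then
\[
 \ip KW+\Omega(W)=\sum_{i,j}\theta_i(v_i^\top e_j)^2\,[k_jy_i+\phi(y_i)]
 \ge\sum_j\Big(\sum_i\theta_i(v_i^\top e_j)^2\Big)b(k_j)\ge s_r(K).
\]
The last step holds because the coefficients in parentheses lie in $[0,1]$ and sum to $r$. For $K=D(W)$ the left side is $\sum_i\theta_ib(\psi(y_i))$. By \eqref{eq:weights}, the vectors $\theta$ and $\mathbf 1_{\{i\le r\}}$ have the same sum and differ only where $y_i=\tau$. The left side therefore equals $\sum_{i\le r}b(\psi(y_i))=s_r(D(W))$. This proves \eqref{eq:dual}.

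The level $\tau$ is a Lipschitz function of $W$, and $\psi(\max\{x,\tau\})$ is Lipschitz in $(x,\tau)$ on bounded sets. A scalar Lipschitz function applied to symmetric matrices keeps its constant in Frobenius norm, as the expansion in two eigenbases shows. So $D$ is Lipschitz on bounded sets. Applying \eqref{eq:dual} at $V$ and at $W$ gives
\[
 0\le\Omega(V)-\Omega(W)+\ip{D(W)}{V-W}\le\ip{D(W)-D(V)}{V-W},
\]
which completes the proof of Proposition~\ref{prop:env}.\qed

\subsection{Convergence of the iteration}\label{app:iter}
The objective in \eqref{eq:iter} is coercive on the closed set $\Kn$, so a minimizer exists. Its factors minimize an objective of the form $F_n$ whose supervision is a convex quadratic with $\ell$-Lipschitz gradient. By Theorem~\ref{thm:local}, the pair $\big(W_{j+1},\,K_{W_j}+\ell(W_{j+1}-W_j)\big)$ is $\ell$-stable.

Write $X=W_j-W_*$ and $X'=W_{j+1}-W_*$. Averaging $\nabla^2h$ along the segment from $W_*$ to $W_j$ gives a self-adjoint operator $H$ with $0\preceq H\preceq L$ and $K_{W_j}-K_*=HX$. By polarization, $-\ip{HX}{X'}\le\frac L4\|X-X'\|_F^2$. Lemma~\ref{lem:key}, with any positive $R\ge\max\{\tr W_{j+1},\tr W_*\}$, now gives
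\begin{align*}
 c\|X'\|_F^2&\le-\ip{HX}{X'}+\ell\ip{X-X'}{X'}\\
 &\le\frac\ell2\big(\|X\|_F^2-\|X'\|_F^2\big)-\Big(\frac\ell2-\frac L4\Big)\|X-X'\|_F^2.
\end{align*}
Hence $(\ell+2c)\|X'\|_F^2\le\ell\|X\|_F^2$. In particular the distance to $W_*$ never increases. Since $\rank X'\le n+r$, every iterate has trace at most $\tr W_*+\sqrt{n+r}\,\|W_0-W_*\|_F$. One value of $R$, and thus of $c$, serves for all steps. The last assertion of Theorem~\ref{thm:iter} is condition (a) with $L/2$ in place of $L$.\qed

\subsection{Comparison with earlier assumptions and examples}
Theorem~3 of \citet{hu} assumes that $0<a\le k_1(K_W)$ and $k_r(K_W)\le u<v\le k_{r+1}(K_W)$ throughout $\Kr$, and that $\rho=L\max\{a^{-2},w(u)/(v-u)\}<1$. The limit of that iteration satisfies \eqref{eq:cert}. Since $w$ is $a^{-2}$-Lipschitz on $[a,\infty)$, each $i\le r$ has
\[
 Lw_i\le Lw(u)+La^{-2}(u-k_i)\le\rho(v-k_i)\le\rho g_i .
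\]
Thus those assumptions imply $\kappa\le\rho<1$.

The supervision in Theorem~\ref{thm:lower} has a Hessian equal to a multiple of the identity minus a rank-one term. We borrow this form from the counterexamples for ordinary factorizations in \citet[Example~2]{mcraezhang}. The comparison of matrices with equal spectra is what allows one instance to defeat all faithful extensions.
\end{document}
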